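\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\NRD}{\operatorname{NRD}}
\newcommand{\CL}{\operatorname{CL}}
\newcommand{\ph}{\operatorname{ph}}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\sG}{\mathsf G}
\newcommand{\sD}{\mathsf D}
\newcommand{\bx}{\mathbf x}
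\newcommand{\bt}{\mathbf t}
\newcommand{\cE}{\mathcal E}
\newcommand{\Peb}{\mathsf{Peb}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\ready}{\mathsf{ready}}
\newcommand{\fin}{\mathsf{end}}
\newcommand{\inn}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}

\title{Non-Redundancy Does Not Govern Hamiltonian Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brakensiek and Guruswami proved that the sparsifiability of a classical constraint is determined, up to polylogarithmic factors, by its \emph{non-redundancy}, a quantity that depends only on solution sets. Basu, Brakensiek, and Putterman defined non-redundancy for local Hamiltonians, with ground spaces in place of solution sets, and asked how it relates to sparsifiability. It predicts the right answer for Quantum Cut, as Basu, Brakensiek, Kothari, and Putterman recently showed.

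We prove that in general the prediction fails by an arbitrarily large polynomial factor. For every $\delta>0$ and every $c$ we construct a fixed rational projector, acting on a number of qubits that depends on $\delta$ and $c$, whose non-redundancy and chain length on $n$ qubits are $O(n^{1+\delta})$. Yet it has unweighted instances with $n^c$ terms from which no term can be removed, even if energies may change by a factor of $n^c$. We also construct two projectors, exchanged by $\sqrt2\mapsto-\sqrt2$, whose ground spaces have equal dimension on every instance. One always has $\eps$-sparsifiers with $O(n^{3+\delta}/\eps^2)$ terms, and the other needs $n^c$ terms.

The proof rests on a sum-product phenomenon. We define a kind of cycle that a hypergraph must contain once it has enough distinct edges on a designated set of coordinates, and we give very dense hypergraphs over finite fields in which all such cycles are long. A pebble automaton built into the Hamiltonian follows these cycles. Ground states detect a cycle of any length, while low-energy states can miss a long one.
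\end{abstract}

\tableofcontents

\section{Introduction}

A sparsifier replaces a sum of many nonnegative terms by a reweighted sum of a few, while approximately preserving the value on every input. The first examples were the cut and spectral sparsifiers of graphs \cite{BK96,SS11}. Any sparsifier must preserve the set of inputs on which the sum vanishes, and this gives a simple lower bound on its size. For constraint satisfaction problems (CSPs), Brakensiek and Guruswami \cite{BG25} showed that this lower bound is essentially the truth. This paper asks whether the same principle holds for local Hamiltonians.

A \emph{predicate} is a nonzero positive semidefinite (PSD) matrix $M$ acting on $k$ sites, which are qubits unless we say otherwise. An \emph{instance} on $n$ sites is a set $F$ of \emph{edges}, each an ordered $k$-tuple of distinct sites. We write $M_e$ for $M$ applied to the sites of $e$, and put $M_F=\sum_{e\in F}M_e$ and $M_{F,w}=\sum_{e\in F}w_eM_e$ for weights $w:F\to\R_{\ge0}$. By the \emph{ground space} of $F$ we mean $\ker M_F$, which may be zero.

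\begin{definition}[Sparsifier]
An \emph{$\eps$-sparsifier} of $(F,w)$ is a weighting $\widetilde w:F\to\R_{\ge 0}$ with
\[(1-\eps)M_{F,w}\preceq M_{F,\widetilde w}\preceq(1+\eps)M_{F,w}.\]
Its size is the number of nonzero weights.
\end{definition}

\begin{definition}[Non-redundancy and chain length]
An instance $F$ \emph{implies} an edge $e$ if $\ker M_F\subseteq\ker M_e$. The \emph{non-redundancy} $\NRD(M,n)$ is the size of the largest instance on $n$ sites in which no edge is implied by the others. The \emph{chain length} $\CL(M,n)$ is the length of the longest sequence of edges in which no edge is implied by its predecessors.
\end{definition}

Clearly $\NRD(M,n)\le\CL(M,n)$, and the ground space of any instance is cut out by at most $\NRD(M,n)$ of its terms. When $M$ is a diagonal projector, that is, a classical constraint, the theorem of \cite{BG25} gives sparsifiers of size $\widetilde O(\NRD(M,n)/\eps^2)$ for unweighted instances and $\widetilde O(\CL(M,n)/\eps^2)$ for weighted ones.

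Basu, Brakensiek, and Putterman \cite{BBP26} introduced non-redundancy for Hamiltonians and used it to guide their sparsifier constructions. They showed that the Quantum Cut predicate has linear non-redundancy. Basu, Brakensiek, Kothari, and Putterman \cite{BBKP26} then proved that Quantum Cut has sparsifiers of size $\widetilde O(n/\eps^2)$. They view their methods as a partial step toward Question 10.1 of \cite{BBP26}, which concerns the relation between the two quantities in general.

\begin{center}
\emph{If every ground space of a predicate is cut out by few terms,\\ must the predicate have small sparsifiers?}
\end{center}

For unweighted instances, the largest gap that we are aware of is a factor of $n$. The valued constraint $\operatorname{diag}(0,0,1,2)$ has linear non-redundancy, and it needs $\Omega(n^2)$ terms when $\eps$ is a small constant \cite{BGP25}. That gap comes from the two different nonzero values. It disappears if the predicate is replaced by the projector onto its range, or if a large constant approximation factor is allowed. It therefore leaves open the possibility that non-redundancy always determines sparsifiability up to a factor of about $n$, which is the logarithm of the dimension and the usual price of matrix concentration.

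\subsection{Our Results}

We show that non-redundancy does not bound sparsifiability up to any fixed polynomial, even for projectors.

\begin{theorem}[Main]\label{thm:main}
For every $\delta>0$ and every integer $c\ge1$, there are an integer $k$ and an orthogonal projector $\Pi$ on $k$ qubits, with rational entries, such that the following hold.
\begin{enumerate}[(a)]
\item $\NRD(\Pi,n)\le\CL(\Pi,n)=O(n^{1+\delta})$.
\item For all large $n$ there is an instance $F$ on $n$ qubits, with $|F|=n^c$, such that every $w:F\to\R_{\ge0}$ with $n^{-c}\,\Pi_F\preceq\Pi_{F,w}\preceq n^{c}\,\Pi_F$ is nonzero on all of $F$.
\item Any encoding of the subinstances $F'\subseteq F$ that determines $\bra\psi\Pi_{F'}\ket\psi$ within a factor of $n^c$, for every state $\psi$, needs $n^c$ bits.
\end{enumerate}
\end{theorem}

The projector does not depend on $n$, and part (a) covers all of its instances. Its locality $k$ is a very large function of $\delta$ and $c$, which we have not tried to optimize. The states that prove (b) and (c) have polynomially many nonzero amplitudes and inverse-polynomial energy (Remark~\ref{rem:energy}), so the separation does not depend on exponential precision.

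One could hope to repair the theory with a finer invariant of the implications between terms. Our second theorem rules this out.

\begin{theorem}[Conjugate predicates]\label{thm:galois}
For every $\delta>0$ and every integer $c\ge1$, there are an integer $k$ and orthogonal projectors $\Pi^+,\Pi^-$ on $k$ qubits, with entries in $\Q(\sqrt2)$ and exchanged by $\sqrt2\mapsto-\sqrt2$, such that the following hold.
\begin{enumerate}[(a)]
\item $\dim\ker\Pi^+_F=\dim\ker\Pi^-_F$ for every instance $F$, and both predicates have chain length $O(n^{1+\delta})$.
\item For every $\eps\in(0,1)$, every weighted instance of $\Pi^+$ on $n$ qubits has an $\eps$-sparsifier of size $O(n^{3+\delta}/\eps^2)$.
\item $\Pi^-$ satisfies the lower bounds (b) and (c) of Theorem~\ref{thm:main}.
\end{enumerate}
\end{theorem}

An instance $F$ implies $e$ exactly when adding $e$ leaves the dimension of the ground space unchanged. So $\Pi^+$ and $\Pi^-$ have precisely the same implications. No quantity computed from implications, or from ground space dimensions, can determine sparsifiability up to a fixed polynomial.

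\subsection{Challenges in Proving Theorem~\ref{thm:main}}

A separation is easy if the predicate may depend on $n$. The projector onto $\ket{11}+\eta\ket{00}$ has linear non-redundancy for every $\eta\ne0$ \cite[Theorem 1.6]{BBP26}. For $\eta=n^{-10}$ it is so close to the classical AND constraint that the complete bipartite instance cannot be sparsified. With a fixed predicate, the small parameter has to come from the instance, and two obstacles appear.

\begin{enumerate}
\item If a bounded number of terms imply $M_e$, then a constant multiple of their sum dominates $M_e$, because only finitely many such configurations exist. An implication that is exact but quantitatively weak must therefore involve an unbounded number of terms.
\item One could try to generate a small parameter along a long chain of gadgets. But non-redundancy is a maximum over \emph{all} instances, including those in which the chain is cut or absent. The long structure has to be forced by the number of edges alone.
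\end{enumerate}

We thus need a structure that every hypergraph of modest density contains, but of which some far denser hypergraph contains only large copies. It must also be recognizable by local terms that have small non-redundancy themselves.

\subsection{Our Techniques}

\paragraph{Pigeonhole produces cycles.}
Color the edges of a dense bipartite graph with few colors. If two vertices $a,a'$ have many common neighbors, then some two of those neighbors, $b$ and $b'$, receive the same color from $a$ and the same color from $a'$. We call this a \emph{collision}. We can choose $b,b'$ to have many common neighbors too, and then repeat. In a finite graph this process must cycle, and we call such a cycle a \emph{clock}. With $x^3$ vertices on each side and $x$ colors, more than $6x^{17/3}$ edges force a clock.

\paragraph{Finite fields make the cycles long.}
There is a quadratic coloring of all $p^6$ pairs in $\F_p^3\times\F_p^3$, with $p$ colors, in which a collision advances a certain slope by one step around the projective line. Every clock then has length divisible by $p+1$. This gives a gap between the exponents $17/3$ and $6$. We amplify it by feeding the colors back in as vertices of further colorings. The result is a threshold of $n^{1+\delta}$ for containing a clock, together with hypergraphs that have $n^c$ edges and only polynomially long clocks.

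\paragraph{Following a clock with a Hamiltonian.}
We encode an automaton that moves a bounded number of pebbles on the hypergraph. Its head carries a vector, which is multiplied by a fixed matrix $J$ at each step of a clock. If no eigenvalue of $J$ is a root of unity, a clock forces this vector to vanish in every ground state. The automaton needs only one-site terms and linear hopping terms, and these contribute $O(n)$ to the chain length. We add a \emph{probe}, which is a classical AND of many bits that is switched on by the head. Once the hypergraph contains a clock, the probes connected to it are redundant.

\paragraph{Exact and approximate orbits.}
If $J$ has a large Jordan block on the unit circle, it has approximately periodic orbits of every long period, with error as small as any prescribed inverse polynomial. On the finite field instance these give states that violate one probe and almost nothing else. If instead $J$ has no eigenvalue on the unit circle, there are no such orbits and sparsification is possible. A Galois conjugation exchanges the two cases.

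\subsection{Related Work}

\paragraph{Sparsification.}
Basu, Kothari, Liu, and Meka \cite{BKLM26} showed that a quantitative parameter, the \emph{connectivity threshold}, determines the sparsifiability of any family of PSD matrices up to logarithmic factors in the dimension and the number of matrices. For local Hamiltonians this is a factor of $\widetilde O(n)$. Theorem~\ref{thm:main} shows that their parameter cannot be replaced by its exact counterpart, even for a fixed local projector. Non-redundancy and chain length of classical CSPs were separated in \cite{BGP26}. Our separation is of a different kind, since our upper bound holds for chain length and our lower bound holds without weights. The probe uses the standard AND obstruction \cite{FK17,AZ19}.

\paragraph{Sources of the ideas.}
Placing a computation in a ground space goes back to Feynman and Kitaev \cite{KSV02}, and our automaton resembles the pebble automata of Cook and Rackoff \cite{CR80}. The repeated use of collisions was suggested by proofs of the sum-product theorem \cite{BKT04,GK07}. The amplification step is modeled on sum-product condensers \cite{BKSSW10,Zuc07}. We use no theorem from those works. The observation that two overlapping terms can have no common ground state appears in \cite[Lemma 1.8]{BBP26}, and we use an explicit version of it to pass to qubits. Galois conjugation of Hamiltonians was studied for a different purpose in \cite{FGH12}.

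\subsection{Outline}

Section~\ref{sec:prelim} contains preliminaries. Section~\ref{sec:clocks} proves the two combinatorial statements about clocks, and Section~\ref{sec:automaton} builds the automaton. In Section~\ref{sec:upper} we define a predicate on qudits and bound its chain length. In Section~\ref{sec:lower} we prove the lower bound for that predicate. Section~\ref{sec:qubits} passes to projectors on qubits and proves Theorems~\ref{thm:main} and~\ref{thm:galois}.

\section{Preliminaries}\label{sec:prelim}

We index the sites of a predicate by a finite set $I$ of \emph{positions}, so an edge is a tuple $e=(e_i)_{i\in I}$ of distinct elements of the vertex set $V$. An instance is \emph{partite} if there is a partition $V=\bigsqcup_{i\in I}V_i$ with $e_i\in V_i$ for all $e$ and $i$. Constants in $O(\cdot)$ may depend on the predicate and on the parameters that define it, but not on the instance.

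For a PSD operator $X$ and $1\le\Lambda<\infty$, we say that $F$ \emph{$\Lambda$-implies} $X$ if $X\preceq\Lambda M_F$. We say that $F$ \emph{$\infty$-implies} $X$ if this holds for some finite $\Lambda$, which is equivalent to $\ker M_F\subseteq\ker X$. A \emph{$\Lambda$-chain} is a sequence of edges in which no term $M_e$ is $\Lambda$-implied by the preceding edges. Let $\CL_\Lambda(M,n)$ be the greatest length of a $\Lambda$-chain on $n$ sites. Thus $\CL_\infty=\CL$.

\begin{fact}\label{fact:partite}
A $\Lambda$-chain of length $m$ contains a partite $\Lambda$-chain of length at least $m/|I|^{|I|}$.
\end{fact}
\begin{proof}
Subsequences of $\Lambda$-chains are $\Lambda$-chains. Assign each vertex to a uniformly random part, and keep the edges that respect the partition.
\end{proof}

\begin{fact}[Matrix Chernoff \cite{Tro15}]\label{fact:chernoff}
Let $X_1,\dots,X_m$ be independent random PSD matrices of dimension $\Delta$, and let $Z=\sum_i\mathbb E X_i$. Suppose that $X_i\preceq RZ$ always. Then for $\eps\in(0,1)$, we have $(1-\eps)Z\preceq\sum_iX_i\preceq(1+\eps)Z$ with probability at least $1-2\Delta e^{-\eps^2/(3R)}$.
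\end{fact}

The next lemma is the peeling argument of Koutis and Xu \cite{KX16}. See \cite{BKLM26} for a closely related bound.

\begin{lemma}\label{lem:sample}
Let $M$ be a predicate on qubits, and let $\Lambda<\infty$ and $\eps\in(0,1)$. Every weighted instance on $n\ge2$ qubits has an $\eps$-sparsifier of size $O(\eps^{-2}\Lambda\CL_\Lambda(M,n)\,n\log n)$.
\end{lemma}
\begin{proof}
Scan the edges in order of nonincreasing weight and greedily build a $\Lambda$-chain $F_1$. Remove it, and repeat to obtain $F_2,F_3,\dots$. If $e\in F_j$, then $w_eM_e\preceq\Lambda M_{F_i,w}$ for every $i\le j$. Hence $w_eM_e\preceq\lambda_eM_{F,w}$, where $\lambda_e=\Lambda/j$. There are at most $n^k$ chains, so $\sum_e\lambda_e=O(\Lambda\CL_\Lambda(M,n)\log n)$.

Let $R=\eps^2/(10n)$. Keep each edge independently with probability $p_e=\min(1,\lambda_e/R)$, and give it weight $w_e/p_e$. After splitting the terms with $p_e=1$ into small deterministic summands, Fact~\ref{fact:chernoff} shows that we obtain an $\eps$-sparsifier with probability more than $1/2$. By Markov's inequality, its size is at most $2\sum_ep_e$ with probability at least $1/2$.
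\end{proof}

\section{Clocks in Hypergraphs}\label{sec:clocks}

\subsection{The Clock Digraph}

Fix integers $N\ge2$ and $s\ge7$, and choose $T$ with $(17/18)^TN\le1$. Define sets of formal symbols by
\[P_0=\{1,\dots,N\},\qquad P_{t+1}=P_t\cup\{\alpha*\beta:\alpha,\beta\in P_t^3\}.\]
The set $I$ consists of the \emph{value positions} $P=P_T$, together with one \emph{hub position} $\mathsf h(S)$ for each nonempty $S\subseteq P$ with $|S|\le s$. The \emph{base} of an edge $e$ is the tuple $(e_1,\dots,e_N)$.

Let $F$ be a partite instance. Its \emph{incidence graph} $\sG(F)$ joins $e_{\mathsf h(S)}$ to $e_i$ for every $e\in F$, every hub position $\mathsf h(S)$, and every $i\in S$. All vertices of an edge lie in one component of $\sG(F)$. A collection of value vertices is \emph{covered} if its members have a common neighbor in $\sG(F)$. Any $s$ or fewer value vertices of a single edge are covered.

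For $\alpha\in P_{T-1}^3$, a \emph{pair of type $\alpha$} is a tuple $(a,a')\in V^6$, where $a$ and $a'$ are distinct elements of $V_{\alpha_1}\times V_{\alpha_2}\times V_{\alpha_3}$.

\begin{definition}[Collision]
Let $(a,a')$ and $(b,b')$ be pairs of types $\alpha$ and $\beta$. We write $(a,a')\rightsquigarrow(b,b')$ if there are $u,u'\in V_{\alpha*\beta}$ such that the four $7$-tuples
\[(a,b,u),\quad(a,b',u),\quad(a',b,u'),\quad(a',b',u')\]
are covered.
\end{definition}

\begin{definition}[Clock]
The digraph $\sD(F)$ has vertex set $V^6$ and two kinds of arcs.
\begin{enumerate}[(1)]
\item There is an arc $\bx\to\bx'$ whenever $\bx^-\rightsquigarrow\bx\rightsquigarrow\bx'$ for some pair $\bx^-$.
\item There is a loop at $(h,\dots,h)$ whenever the hub vertex $h$ has two neighbors in the same part.
\end{enumerate}
A \emph{clock} is a directed cycle of $\sD(F)$, where loops count as cycles.
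\end{definition}

Adding edges to $F$ can only add arcs, so subinstances of a clock-free instance are clock-free. Each arc is certified by a connected subgraph of $\sG(F)$ that contains the entries of both its endpoints. This subgraph has at most $30$ vertices: $18$ for the three pairs, $4$ for the vertices $u,u'$ of the two collisions, and $8$ hubs. In particular, each clock lies in a single component of $\sG(F)$.

A \emph{rule} $\rho=(\Gamma,\inn,\out)$ is an isomorphism type of such a certificate. Here $\Gamma$ is a connected graph on at most $30$ \emph{nodes}, each labeled by a position, and $\inn,\out$ are the $6$-tuples of nodes forming the tail and head of the arc. An \emph{embedding} of $\Gamma$ is an injective homomorphism $\phi:\Gamma\to\sG(F)$ that sends each node with label $i$ into $V_i$. Embeddings preserve coverings and distinctness, so we have the following.

\begin{fact}\label{fact:rules}
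There is a finite list of rules, depending only on $I$, such that for every partite $F$ the arcs of $\sD(F)$ are exactly the arcs $\phi(\inn)\to\phi(\out)$ given by a rule and an embedding. Every edge of a rule joins a node with some label $\mathsf h(S)$ to a node with label in $S$.
\end{fact}

\subsection{Many Bases Force a Clock}

\begin{theorem}\label{thm:turan}
A clock-free partite instance on $n$ vertices has $O(n^{1+103/s})$ distinct bases.
\end{theorem}

We first obtain a power saving on six positions at a time. For a triple of positions $\alpha$, write $e|_\alpha=(e_{\alpha_1},e_{\alpha_2},e_{\alpha_3})$.

\begin{lemma}\label{lem:saving}
Let $t<T$. Suppose that $F$ is clock-free and uses at most $x$ vertices in the positions of $P_{t+1}$. Then for all $\alpha,\beta\in P_t^3$,
\[|\{(e|_\alpha,e|_\beta):e\in F\}|\le6x^{17/3}.\]
\end{lemma}
\begin{proof}
Regard this set as a bipartite graph with at most $x^3$ vertices on each side. If the bound fails, there is a nonempty subgraph of minimum degree at least $3x^{8/3}$, and we work inside that subgraph. Degrees are at most $x^3$, so $x\ge27$. Hence $\ell=\lceil\frac23x^{1/3}\rceil$ satisfies $2\le\ell\le x^{1/3}$.

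Call two distinct vertices on the same side \emph{heavy} if they have at least $x^{7/3}$ common neighbors. Any $\ell$ vertices on one side include a heavy pair. Indeed, their degrees sum to at least $2x^3$, and the union of their neighborhoods has size at most $x^3$. So the sizes of the pairwise intersections sum to at least $x^3$, and there are at most $x^{2/3}$ such intersections. In particular, a heavy pair exists.

Color each edge $(a,b)$ of the graph by $e_{\alpha*\beta}$, for some $e\in F$ with $(e|_\alpha,e|_\beta)=(a,b)$. Let $(a,a')$ be heavy, and classify its common neighbors $b$ by the colors of $(a,b)$ and $(a',b)$. There are at most $x^2$ classes, so one of them has at least $x^{1/3}\ge\ell$ members. That class contains a heavy pair $(b,b')$. Since $s\ge7$, we have $(a,a')\rightsquigarrow(b,b')$.

The same argument with the colors $e_{\beta*\alpha}$ leads from any heavy pair on the second side to a heavy pair on the first. We obtain an infinite sequence $\bx^0\rightsquigarrow\bx^1\rightsquigarrow\cdots$. Then $\bx^1\to\bx^2\to\cdots$ is an infinite walk in the finite digraph $\sD(F)$, so $F$ has a clock.
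\end{proof}

Next we convert a bound on tuples into a bound on single vertices. Given a finite family of sets, say that a tuple \emph{occurs} if some member of the family contains all its entries. Entries may repeat.

\begin{lemma}\label{lem:split}
Let $r\ge1$ be an integer and let $y\ge1$. If at most $y^r$ tuples of length $r$ occur, then the family can be partitioned into at most $ry^r$ subfamilies, each of whose union has size at most $y$.
\end{lemma}
\begin{proof}
Let $\#(\bt)$ be the number of occurring $r$-tuples that begin with $\bt$. Call a tuple $\bt$ of length $i<r$ \emph{light} if $\#(\bt)\le y^{r-i}$. The empty tuple is light. Assign each member of the family to a longest light tuple whose entries it contains. At most $y^r$ tuples of each length $i<r$ occur, so this gives at most $ry^r$ subfamilies.

Suppose that $v$ belongs to a member assigned to a tuple $\bt$ of length $i$. Then $\#(\bt v)\ge y^{r-i-1}$. This follows from maximality if $i+1<r$, and from the fact that $\bt v$ occurs if $i+1=r$. Since $\sum_v\#(\bt v)=\#(\bt)\le y^{r-i}$, there are at most $y$ such $v$.
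\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:turan}]
For real $x\ge1$, let $f_t(x)$ be the largest number of bases in a clock-free instance that uses at most $x$ vertices in the positions of $P_t$. Trivially $f_0(x)\le x^N$.

Take an instance counted by $f_{t+1}(x)$, and consider the family of sets $\{e_i:i\in P_t\}$, one for each edge. By Lemma~\ref{lem:saving}, at most $y^6:=6|P|^6x^{17/3}$ tuples of length $6$ occur. Lemma~\ref{lem:split} gives $f_{t+1}(x)\le6y^6f_t(y)$, where $y=O(x^{17/18})$. Therefore $f_t(x)=O(x^{\eta_t})$, where
\[\eta_0=N,\qquad\eta_{t+1}=\tfrac{17}{3}+\tfrac{17}{18}\eta_t.\]
This recursion has fixed point $102$, so $\eta_T\le102+(17/18)^TN\le103$.

Now let $F$ be clock-free on $n$ vertices. Since $\sD(F)$ has no loops, the vertex $e_{\mathsf h(S)}$ determines $(e_i)_{i\in S}$. So at most $|P|^sn$ tuples of length $s$ occur in the family of sets $\{e_i:i\in P\}$. Apply Lemma~\ref{lem:split} with $r=s$ and $y=|P|n^{1/s}$. The number of bases is at most $sy^sf_T(y)=O(n^{1+103/s})$.
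\end{proof}

\subsection{A Dense Instance with Only Long Clocks}

\begin{theorem}\label{thm:field}
For every prime $p$ there is a partite instance $F_p$ on at most $|I|p^s$ vertices with the following properties.
\begin{enumerate}[(1)]
\item It has $p^N$ edges, and their bases are distinct.
\item No hub vertex has two neighbors in the same part.
\item There is a map $\omega:V^6\to\Z_{p+1}$ with $\omega(\bx')=\omega(\bx)+1$ for every arc $\bx\to\bx'$ of $\sD(F_p)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Identify $\F_p^2$ with $\F_{p^2}$ as a vector space, and let $g$ generate $\F_{p^2}^\times$. For $a\in\F_p^3$ write $\bar a=(a_1,a_2)$. Extend each $\xi\in\F_p^{P_0}$ to all of $P$ by the recursion
\begin{equation}\label{eq:op}
\xi_{\alpha*\beta}=\det(g\bar a,\bar b)+b_3,\qquad\text{where }a=\xi|_\alpha\text{ and }b=\xi|_\beta.
\end{equation}
The edge $e^\xi$ has the vertex $(i,\xi_i)$ in each value position $i$, and the vertex $(\mathsf h(S),\xi|_S)$ in each hub position. Let $F_p$ consist of these edges, on the vertices that they use. Properties (1) and (2) are immediate. All neighbors of a hub vertex lie in a single edge, so every covered collection lies in a single edge.

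We identify value vertices with their field elements. Suppose that $(a,a')\rightsquigarrow(b,b')$. Applying \eqref{eq:op} to the four covered tuples gives
\[\det(g\bar a,\bar b-\bar b')+b_3-b_3'=0=\det(g\bar a',\bar b-\bar b')+b_3-b_3'.\]
If $\bar b=\bar b'$, these equations give $b=b'$, which is excluded. Hence $\bar b\ne\bar b'$. Subtracting the equations also gives
\begin{equation}\label{eq:parallel}
\det\big(g(\bar a-\bar a'),\,\bar b-\bar b'\big)=0.
\end{equation}

For a pair with $\bar a\ne\bar a'$, define $\omega(a,a')=\log_g(\bar a-\bar a')\bmod(p+1)$. Set $\omega=0$ on all other tuples. By (2), every arc $(a,a')\to(b,b')$ is of the first kind, so both of its endpoints are targets of collisions. Thus $\bar a\ne\bar a'$ and $\bar b\ne\bar b'$. By \eqref{eq:parallel}, $\bar b-\bar b'$ equals $g(\bar a-\bar a')$ times an element of $\F_p^\times=\langle g^{p+1}\rangle$. This proves (3).
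\end{proof}

\section{A Pebble Automaton}\label{sec:automaton}

We now build an automaton that walks along $\sD(F)$. It has a finite set $Q$ of states and a finite set $\Peb$ of pebbles. Both depend only on $I$.

\subsection{Moves and Programs}

The pebbles are six \emph{anchors} $\mathsf a_1,\dots,\mathsf a_6$, six \emph{cursors} $\mathsf c_1,\dots,\mathsf c_6$, and one \emph{node pebble} for each node of each rule. We identify a node with its pebble. A \emph{board} is any map $\pi:V\to2^{\Peb}$, so a board may hold many copies of the same pebble. A \emph{configuration} is a triple $(v,q,\pi)$, where $v$ is the location of the head and $q\in Q$. There are two kinds of \emph{moves}, and both are undirected.

\begin{itemize}
\item A \emph{hop} $(i,q)\leftrightarrow(i',q')$, where $i\ne i'$, joins $(e_i,q,\pi)$ to $(e_{i'},q',\pi)$ for every $e\in F$ and every $\pi$.
\item A \emph{site move} $(q,X)\leftrightarrow(q',X')$ at position $i$ joins $(e_i,q,\pi)$ to $(e_i,q',\pi')$ for every $e\in F$, whenever $\pi(e_i)=X$, $\pi'(e_i)=X'$, and the two boards agree elsewhere.
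\end{itemize}

A \emph{program} is a sequence of states, called \emph{lines}, with an instruction between each line $q$ and the next line $q'$. For every line $q$ and all $i\ne i'$ we include the hop $(i,q)\leftrightarrow(i',q)$, so the head roams freely between instructions. An instruction is one of the following sets of moves.

\begin{itemize}
\item $\textsc{Place}(\mathsf x)$ consists of the site moves $(q,X)\leftrightarrow(q',X\cup\{\mathsf x\})$ with $\mathsf x\notin X$. For an anchor, these are available at all positions. For a node pebble, they are available only at the position that labels $\mathsf x$, and only if $X$ contains no node pebble.
\item $\textsc{Lift}(\mathsf c,\mathsf x)$ consists of the site moves $(q,X)\leftrightarrow(q',X\setminus\{\mathsf c\})$ with $\mathsf c,\mathsf x\in X$, at all positions. $\textsc{Drop}(\mathsf c,\mathsf x)$ is the same with $q$ and $q'$ exchanged.
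\item $\textsc{Test}(\mathsf x,\mathsf x')$, for nodes with labels $i$ and $i'$, uses two new states $q_1,q_2$ that are not lines. It consists of the site moves $(q,X)\leftrightarrow(q_1,X)$ at $i$ with $\mathsf x\in X$, the hop $(i,q_1)\leftrightarrow(i',q_2)$, and the site moves $(q_2,X)\leftrightarrow(q',X)$ at $i'$ with $\mathsf x'\in X$.
\end{itemize}

The automaton consists of the following programs, which share the line $\ready$ and no other state.

\begin{enumerate}[(1)]
\item The \emph{start program} begins at a line called $\idle$. It places the six anchors, runs $\textsc{Drop}(\mathsf c_l,\mathsf a_l)$ for $l=1,\dots,6$, and ends at $\ready$.
\item Each rule $\rho=(\Gamma,\inn,\out)$ has an \emph{in-program}, which begins at $\ready$. It places every node of $\Gamma$, tests every edge of $\Gamma$, runs $\textsc{Lift}(\mathsf c_l,\inn_l)$ for $l=1,\dots,6$, and ends at a line $\fin_\rho^{\inn}$.
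\item Each rule also has an \emph{out-program}. It is defined in the same way with $\out$ in place of $\inn$, and ends at a line $\fin_\rho^{\out}$.
\end{enumerate}

Finally, a \emph{tick} is a directed transition $(v,\fin_\rho^{\inn},\pi)\to(v,\fin_\rho^{\out},\pi)$, where $v$ is any vertex of an edge.

\subsection{Completeness and Soundness}

For $\bx^0,\bx\in V^6$, let $\pi[\bx^0,\bx]$ be the board obtained from $\pi$ by adding $\mathsf a_l$ at $x^0_l$ and $\mathsf c_l$ at $x_l$ for each $l$.

\begin{lemma}[Completeness]\label{lem:complete}
Let $\bx\to\bx'$ be an arc of $\sD(F)$ that lies in the component $W$ of $\sG(F)$. Let $\bx^0\in W^6$, and let $\pi$ be a board that is empty on $W$.
\begin{enumerate}[(1)]
\item A path of $O(1)$ moves leads from $(x_1,\idle,\pi)$ to $(x_1,\ready,\pi[\bx,\bx])$.
\item A path of $O(1)$ moves and one forward tick leads from $(x_1,\ready,\pi[\bx^0,\bx])$ to $(x'_1,\ready,\pi[\bx^0,\bx'])$.
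\end{enumerate}
On both paths the head stays in $W$, and the sequence of moves does not depend on $\pi$.
\end{lemma}
\begin{proof}
Take a rule and an embedding $\phi$ that give the arc. The image of $\phi$ is connected and has at most $30$ vertices, so at any line the head can travel between two of them in $O(1)$ hops. For (1), run the start program with the anchors placed on $\bx$. For (2), run the in-program with the node pebbles placed according to $\phi$. Every instruction can be carried out, because $\phi$ is an embedding with $\phi(\inn)=\bx$ and $\pi$ is empty on $W$. Then tick, and run the out-program backward. This puts the cursors on $\phi(\out)=\bx'$ and removes the node pebbles.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
For the instance $F_p$, there is a set of \emph{legal} configurations, each with a \emph{phase} in $\Z_{p+1}$, such that the following hold.
\begin{enumerate}[(1)]
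\item If two configurations are joined by a move or a tick, then both are legal or neither is.
\item Between legal configurations, moves preserve the phase and ticks increase it by $1$.
\item A configuration $(v,\idle,\pi)$ is legal exactly when $\pi$ is empty, and then its phase is $0$.
\item In a legal configuration, each pebble appears at most once.
\end{enumerate}
\end{lemma}
\begin{proof}
Each line has a set of pebbles \emph{in play}: those that are on the board when the line is reached by running forward from $\idle$ with an empty board. Call $\pi$ \emph{valid} for a line $q$ if
\begin{itemize}
\item each pebble in play appears exactly once, and no other pebble appears;
\item the node pebbles lie on distinct vertices, in the parts given by their labels; and
\item for each $\textsc{Test}(\mathsf x,\mathsf x')$ that precedes $q$ in its program, $\mathsf x$ and $\mathsf x'$ lie on adjacent vertices of $\sG(F_p)$.
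\end{itemize}
Declare $(v,q,\pi)$ legal if $\pi$ is valid for $q$. Now consider an instruction $\textsc{Test}(\mathsf x,\mathsf x')$ that follows the line $q$, with labels $i$ and $i'$. Declare $(v,q_1,\pi)$ with $v\in V_i$, or $(v,q_2,\pi)$ with $v\in V_{i'}$, legal if $\pi$ is valid for $q$ and $v$ is connected to the location of $\mathsf x$ in the subgraph of $\sG(F_p)$ induced on $V_i\cup V_{i'}$. No other configuration is legal.

Property (1) is immediate for roaming hops and for \textsc{Place}, \textsc{Lift}, and \textsc{Drop}. For a test, one of $i,i'$ is a hub position $\mathsf h(S)$ and the other lies in $S$. So the edges of the induced subgraph are exactly the pairs $\{e_i,e_{i'}\}$ along which the test hops. By Theorem~\ref{thm:field}(2), this subgraph is a disjoint union of stars, and two vertices on opposite sides are connected exactly when they are adjacent. This gives (1) for the three kinds of moves in a test. The lines $\fin_\rho^{\inn}$ and $\fin_\rho^{\out}$ have the same valid boards, so (1) also holds for ticks.

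If some anchor is absent from a legal configuration, give it phase $0$. Otherwise let $\bx^0$ be the tuple of locations of the anchors, and define $\bx$ as follows. If $\mathsf c_l$ is present, then $x_l$ is its location. If it is absent, then $x_l$ is the location of $\mathsf a_l$ in the start program, of $\inn_l$ in an in-program, and of $\out_l$ in an out-program. The phase is $\omega(\bx)-\omega(\bx^0)$.

Just after the last anchor is placed we have $\bx=\bx^0$, so that move preserves the phase. No move between configurations with all anchors present changes $\bx$ or $\bx^0$. At a tick, the node pebbles form an embedding $\phi$, and $\bx$ changes from $\phi(\inn)$ to $\phi(\out)$. This is an arc by Fact~\ref{fact:rules}, so the phase increases by $1$. Properties (3) and (4) hold by definition.
\end{proof}

\section{A Predicate with Small Chain Length}\label{sec:upper}

\subsection{The Predicate}

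Fix an integer $\mu\ge1$ and a real number $\tau$. Put $D=2\mu$ and write $(z^2-\tau z+1)^\mu=z^D+\sum_{j<D}\gamma_jz^j$. Let $J$ be the companion matrix
\[J(u_0,\dots,u_{D-1})=\Big(u_1,\dots,u_{D-1},-\sum_{j<D}\gamma_ju_j\Big).\]
Its eigenvalues are the roots of $z^2-\tau z+1$. They lie on the unit circle if $|\tau|\le2$, and off it if $|\tau|>2$.

Each site has three registers: a \emph{head register} with basis $\{\bot\}\cup(Q\times[D])$, a \emph{pebble register} with basis $2^{\Peb}$, and a \emph{mark} qubit. Let $\mathcal H$ be the Hilbert space of all sites. Define
\[\sigma_{v,q}:\mathcal H\to\C^D\otimes\mathcal H,\qquad\sigma_{v,q}=\sum_{j\in[D]}\ket j\otimes\ket\bot\bra{q,j}_v,\]
where $\ket\bot\bra{q,j}_v$ acts on the head register of $v$. We let $J$ act on the factor $\C^D$. Let $\Theta_e$ be the projector onto the states in which the marks of $e_1,\dots,e_N$ all equal $1$.

\begin{definition}\label{def:M}
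The term $M_e=M^\tau_e$ is the sum of the \emph{pieces} $A^\dagger A$, where $A$ ranges over the following operators.
\begin{enumerate}[(1)]
\item $\sigma_{e_i,q}-\sigma_{e_{i'},q'}$, for each hop $(i,q)\leftrightarrow(i',q')$.
\item $\sigma_{e_i,q}\ket\emptyset\bra X_{e_i}-\sigma_{e_i,q'}\ket\emptyset\bra{X'}_{e_i}$, for each site move $(q,X)\leftrightarrow(q',X')$ at each position $i$.
\item $\sigma_{e_i,\fin_\rho^{\out}}-J\sigma_{e_i,\fin_\rho^{\inn}}$, for each rule $\rho$ and each position $i$.
\item $\sigma_{e_i,\idle}(\Id-\ket\emptyset\bra\emptyset_{e_i})$, for each position $i$.
\item $\sigma_{e_1,\idle}\Theta_e$. We call this piece the \emph{probe}.
\end{enumerate}
\end{definition}

This defines a fixed predicate whose entries are integer polynomials in $\tau$. The pieces in (2), (3), and (4) act on one site each. The probe depends only on the base of $e$.

For any $\psi\in\mathcal H$ and any configuration, define
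\[Y(v,q,\pi)=\bra\pi\sigma_{v,q}\ket\psi\in\C^D\otimes\mathcal K.\]
Here $\bra\pi$ acts on the pebble registers, and $\mathcal K$ is the space of all head registers and marks. This definition makes sense however many heads $\psi$ contains. Expanding in the basis of boards shows that, for an edge $e$ of a partite instance, $\bra\psi M_e\ket\psi$ is the sum of the following \emph{summands}.
\begin{itemize}
\item $\|Y(\zeta)-Y(\zeta')\|^2$, for each move $\zeta\leftrightarrow\zeta'$ arising from $e$.
\item $\|Y(\zeta')-JY(\zeta)\|^2$, for each tick $\zeta\to\zeta'$ at a vertex of $e$.
\item $\|Y(v,\idle,\pi)\|^2$, for each vertex $v$ of $e$ and each $\pi$ with $\pi(v)\ne\emptyset$. We call these the \emph{stray-pebble} summands.
\item $\|\Theta_eY(e_1,\idle,\pi)\|^2$, for each $\pi$.
\end{itemize}

\subsection{A Clock Switches Off the Probes}

Call a vertex \emph{dead} in $F$ if its component in $\sG(F)$ contains a clock.

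\begin{lemma}\label{lem:dead}
Let $F$ be partite, let $v$ be dead in $F$, and let $B_v=\sigma_{v,\idle}^\dagger\sigma_{v,\idle}$.
\begin{enumerate}[(a)]
\item If no eigenvalue of $J$ is a root of unity, then $F$ $\infty$-implies $B_v$.
\item If $|\tau|>2$, then $F$ $O(n)$-implies $B_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\psi$, and let $\cE=\bra\psi M_F\ket\psi$. We must bound $\bra\psi B_v\ket\psi=\sum_\pi\|Y(v,\idle,\pi)\|^2$. Let $W$ be the component of $v$, and let $(\bx^t)_{t\in\Z_\ell}$ be a clock in $W$. Call a board \emph{clean} if it is empty on $W$.

Let $\cE_\pi$ be the total of the summands with board $\pi$ that come from hops in the state $\idle$ or from stray pebbles. Then $\sum_\pi\cE_\pi\le\cE$. If $\pi$ is not clean, take a simple path in $\sG(F)$ from $v$ to a vertex that carries a pebble. Its hops and the final stray-pebble summand are at most $n$ distinct summands, so Cauchy--Schwarz gives $\|Y(v,\idle,\pi)\|^2\le n\cE_\pi$. If $\pi$ is clean, a simple path from $v$ to $x_1^0$ similarly gives $\|Y(v,\idle,\pi)-Y(x^0_1,\idle,\pi)\|^2\le n\cE_\pi$. Therefore
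\begin{equation}\label{eq:reduce}
\bra\psi B_v\ket\psi\le2n\cE+2\sum_{\pi\text{ clean}}\|Y(x^0_1,\idle,\pi)\|^2.
\end{equation}

For $t\in\Z_\ell$, form the direct sum
\[Z_t=\bigoplus_{\pi\text{ clean}}Y\big(x^t_1,\ready,\pi[\bx^0,\bx^t]\big).\]
Follow a path from Lemma~\ref{lem:complete} for all clean boards at once. Distinct clean boards differ outside $W$, so at each step they use distinct summands of $\cE$. Thus a move changes the direct sum by a vector of norm at most $\sqrt\cE$, and a tick multiplies it by $J$ up to an error of norm at most $\sqrt\cE$. Together with \eqref{eq:reduce}, this gives
\begin{equation}\label{eq:orbit}
\bra\psi B_v\ket\psi=O(n\cE+\|Z_0\|^2),\qquad\|R_t\|=O(\sqrt\cE),\quad\text{where }R_t=Z_{t+1}-JZ_t.
\end{equation}

For (a), suppose that $\cE=0$. Then $Z_0=J^\ell Z_0$. Since $J^\ell-\Id$ is invertible, $Z_0=0$, and so $\bra\psi B_v\ket\psi=0$.

For (b), let $P_<$ and $P_>$ be the spectral projections of $J$ for its eigenvalues inside and outside the unit circle. View $Z_t$ and $R_t$ as periodic sequences on $\Z$. Iterating the definition of $R_t$ backward on the range of $P_<$, and forward on the range of $P_>$, gives
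\[Z_0=\sum_{j\ge1}J^{j-1}P_<R_{-j}-\sum_{j\ge0}J^{-j-1}P_>R_j.\]
The norms of $J^jP_<$ and $J^{-j}P_>$ decay geometrically. Hence $\|Z_0\|=O(\sqrt\cE)$, with a constant independent of $\ell$, and \eqref{eq:orbit} finishes the proof.
\end{proof}

\subsection{Bounding Chains}

\begin{theorem}\label{thm:chain}
We have $\CL_\Lambda(M^\tau,n)=O(n^{1+103/s})$ in each of the following cases.
\begin{enumerate}[(a)]
\item No eigenvalue of $J$ is a root of unity, and $\Lambda=\infty$.
\item $|\tau|>2$, and $\Lambda=Kn$ for a sufficiently large constant $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Fact~\ref{fact:partite}, it suffices to bound the length of a partite $\Lambda$-chain. For an edge $e$ of the chain, let $F_{<e}$ be the set of its predecessors, and let $F_{\le e}=F_{<e}\cup\{e\}$. Call $e$ \emph{special} if at least one of the following holds.
\begin{enumerate}[(i)]
\item Some vertex of $e$ lies in no edge of $F_{<e}$.
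\item For some $i\ne i'$, the vertices $e_i$ and $e_{i'}$ are not connected in the bipartite graph $\{\{f_i,f_{i'}\}:f\in F_{<e}\}$.
\item Some vertex is dead in $F_{\le e}$ but not in $F_{<e}$.
\end{enumerate}
These events happen at most $n$, $|I|^2n$, and $n$ times, respectively. So there are $O(n)$ special edges. Let $F'$ be the set of the other edges, and take $e\in F'$.

The one-site pieces of $M_e$ already appear in $M_{F_{<e}}$. An operator $\sigma_{e_i,q}-\sigma_{e_{i'},q'}$ is an alternating sum of at most $n$ operators of the same hop type, taken along a simple path in the graph of (ii). By Cauchy--Schwarz, $F_{<e}$ $n$-implies each hop piece of $M_e$. There are $O(1)$ pieces, and $M_e$ is not $\Lambda$-implied, so the failure must come from the probe. This has two consequences. First, no earlier edge has the same base as $e$, since it would have the same probe. Second, $e_1$ is not dead in $F_{<e}$, by Lemma~\ref{lem:dead} and because the probe is dominated by $B_{e_1}$. As $e$ is not special, $e_1$ is not dead in $F_{\le e}$ either.

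We claim that $F'$ is clock-free. Otherwise, take a component of $\sG(F')$ that contains a clock, and let $e$ be the last edge of $F'$ in this component. All edges of the component lie in $F_{\le e}$. So $e_1$ is dead in $F_{\le e}$, which is a contradiction. The edges of $F'$ have distinct bases, so Theorem~\ref{thm:turan} gives $|F'|=O(n^{1+103/s})$.
\end{proof}

\section{Low-Energy States That Isolate One Term}\label{sec:lower}

We now take $|\tau|\le2$. We first construct approximately periodic orbits of $J$, by cutting off a plane wave smoothly.

\begin{lemma}\label{lem:wave}
If $|\tau|\le2$, then for every $L\ge1$ there are vectors $(y_t)_{t\in\Z_L}$ in $\C^D$ with
\[\|y_0\|\ge1,\qquad\|y_t\|=O(1),\qquad\|y_{t+1}-Jy_t\|=O(L^{-\mu}).\]
\end{lemma}
\begin{proof}
Write $z^2-\tau z+1=(z-\theta)(z-\bar\theta)$ with $|\theta|=1$. Fix a smooth function $\chi:\R\to\R$ supported in $[-1/4,1/4]$, with $\chi(0)=1$. Let $u_0(t)=\theta^t\chi(t/L)$, and let $u(t)=\sum_{j\in\Z}u_0(t+jL)$. Then $u$ is bounded and $L$-periodic, and $u(0)=1$. Put $y_t=(u(t),\dots,u(t+D-1))$.

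Let $\mathsf S$ be the shift $(\mathsf Su)(t)=u(t+1)$. All coordinates of $y_{t+1}-Jy_t$ vanish except the last, which equals $\big((\mathsf S-\bar\theta)^\mu(\mathsf S-\theta)^\mu u\big)(t)$. Now $\big((\mathsf S-\theta)^\mu u_0\big)(t)$ is $\theta^{t+\mu}$ times the $\mu$th finite difference of $\chi(t/L)$. It is therefore $O(L^{-\mu})$, and it is supported on an interval of length $O(L)$. Periodizing and applying $(\mathsf S-\bar\theta)^\mu$ change this bound by only a constant factor.
\end{proof}

\begin{theorem}\label{thm:witness}
Let $|\tau|\le2$, and let $p$ be prime. For every $e\in F_p$ there is a vector $\psi_e$ with
\[\bra{\psi_e}M_e\ket{\psi_e}\ge1,\qquad\sum_{f\in F_p\setminus\{e\}}\bra{\psi_e}M_f\ket{\psi_e}=O\big(p^{N+s|\Peb|-2\mu}\big).\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:wave} with $L=p+1$, and write $\ph$ for the phase from Lemma~\ref{lem:sound}. Let $\ket{v,q,j}$ be the state of the head registers with $(q,j)$ at $v$ and $\bot$ elsewhere. Let $\ket{m_e}$ be the state of the marks that is $1$ exactly on the base of $e$. Define
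\[\psi_e=\sum_{\zeta=(v,q,\pi)\text{ legal}}\ \sum_{j\in[D]}\big(y_{\ph(\zeta)}\big)_j\,\ket{v,q,j}\ket\pi\ket{m_e}.\]
For this vector, $Y(\zeta)=y_{\ph(\zeta)}\otimes\ket{\bot\cdots\bot}\ket{m_e}$ if $\zeta$ is legal, and $Y(\zeta)=0$ otherwise.

By Lemma~\ref{lem:sound}, all move summands and all stray-pebble summands vanish. A tick summand vanishes if its configurations are illegal, and is $O(p^{-2\mu})$ otherwise. At most $(|V|+1)^{|\Peb|}=O(p^{s|\Peb|})$ boards appear in legal configurations. So the ticks contribute $O(p^{s|\Peb|-2\mu})$ to each of the $p^N$ terms.

If $f\ne e$, then the base of $f$ contains an unmarked vertex, so the probe of $f$ contributes $0$. The probe of $e$ contributes $\|y_0\|^2\ge1$, from the empty board.
\end{proof}

The number of pebbles does not depend on $\mu$. We can therefore make the exponent in Theorem~\ref{thm:witness} as negative as we like, without changing the exponent in Theorem~\ref{thm:chain}.

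\section{Extension to Projectors on Qubits}\label{sec:qubits}

It is not enough to split each site into qubits. An instance on qubits could then use blocks that overlap partially, and Theorem~\ref{thm:chain} says nothing about such instances. We prevent this by encoding each site in a surface code \cite{Kit03}.

\subsection{Blocks That Cannot Overlap}

\begin{lemma}\label{lem:code}
For every $d$ there are an integer $\nu$ and an isometry $U:\C^d\to(\C^2)^{\otimes\nu}$ with the following properties.
\begin{enumerate}[(1)]
\item $U$ is a $0/1$ matrix divided by the square root of an integer.
\item Suppose that two $\nu$-tuples of qubits agree in a nonempty proper set $S$ of coordinates and share no other qubit. Then no nonzero state lies in the range of $U$ on both tuples.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a simplicial triangulation of a closed, connected, orientable surface of genus $g$, where $4^g\ge d$. Put a qubit on each of its $\nu$ edges. The surface code is stabilized by the product of Pauli $X$ over the edges at each vertex, and by the product of Pauli $Z$ over the sides of each triangle. The uniform superpositions over the $4^g$ cohomology classes of $\F_2$-valued $1$-cocycles form an orthonormal basis of the code. Let the columns of $U$ be $d$ of these vectors. All classes have the same size, so (1) holds.

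For (2), connectedness gives a triangle with one side in $S$ and another side outside $S$. These two sides meet at a vertex, and they are the only sides of the triangle at that vertex. Apply the $X$ stabilizer of the vertex to the first tuple, and the $Z$ stabilizer of the triangle to the second. The two operators share exactly one qubit. They anticommute, so they fix no common nonzero state.
\end{proof}

Let $d$ be the dimension of a site of $M=M^\tau$. Define a predicate on $k=\nu|I|$ qubits, grouped into one \emph{block} for each position, by
\[\widehat M=U^{\otimes I}M(U^\dagger)^{\otimes I}+\sum_{i\in I}(\Id-UU^\dagger)_{\text{block }i}.\]
Let $\Pi^\tau$ be the orthogonal projector onto the range of $\widehat M$. There are constants $c_1,c_2>0$ with
\begin{equation}\label{eq:equiv}
c_1\widehat M\preceq\Pi^\tau\preceq c_2\widehat M.
\end{equation}

\begin{proposition}\label{prop:qubit}
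There is a constant $K'$ such that $\CL_{K'\Lambda}(\Pi^\tau,n)=O(n+\CL_\Lambda(M^\tau,n))$ for all $\Lambda\in[1,\infty]$.
\end{proposition}
\begin{proof}
By \eqref{eq:equiv} and Fact~\ref{fact:partite}, it suffices to bound the length of a $K''\Lambda$-chain for $\widehat M$ that is partite with respect to all $k$ qubit positions, where $K''$ is a large constant.

Suppose that two of its edges have blocks that intersect but are not equal. By Lemma~\ref{lem:code}(2), the sum of their terms is positive definite. Two edges can overlap in only finitely many patterns, so this sum is at least a positive constant times $\Id$, and it $K''$-implies every term. The later of the two edges is therefore the last edge of the chain. After deleting the last edge, any two blocks are equal or disjoint, and we may regard the blocks as at most $n$ sites.

At most $n$ edges introduce a new block. Let $e$ be any other edge, and let $F$ be the set of its predecessors. We claim that $M_e\not\preceq\Lambda M_F$. Suppose otherwise, and consider the subspace in which every block of $F$ lies in the range of $U$. This subspace and its orthogonal complement are invariant under $\widehat M_f$ for every $f\in F\cup\{e\}$. On the subspace, each $\widehat M_f$ acts as $M_f$, so $\widehat M_e\preceq\Lambda\widehat M_F$ there. On the complement, $\widehat M_F\succeq\Id$, so $\widehat M_e\preceq\|\widehat M\|\widehat M_F$ there. This contradicts the chain condition when $K''\ge\max(1,\|\widehat M\|)$. If $\Lambda=\infty$, the same argument applies to every finite value.

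Thus the edges that introduce no new block form a $\Lambda$-chain for $M$.
\end{proof}

\subsection{Proofs of the Main Theorems}

Given $\delta$ and $c$, choose an integer $s\ge7$ with $103/s<\delta$, and put $N=s(c+1)$. These choices determine the positions, the rules, and the pebbles. Then choose $\mu$ with
\[2\mu\ge N+s|\Peb|+s(4c+1).\]
The next theorem describes the resulting one-parameter family of projectors.

\begin{theorem}\label{thm:family}
With these parameters, the following hold for real $\tau$.
\begin{enumerate}[(1)]
\item If no root of $z^2-\tau z+1$ is a root of unity, then $\CL(\Pi^\tau,n)=O(n^{1+\delta})$.
\item If $|\tau|>2$, then for every $\eps\in(0,1)$, every weighted instance of $\Pi^\tau$ has an $\eps$-sparsifier of size $O(n^{3+\delta}/\eps^2)$.
\item If $|\tau|\le2$, then $\Pi^\tau$ satisfies parts (b) and (c) of Theorem~\ref{thm:main}.
\end{enumerate}
\end{theorem}
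\begin{proof}
Part (1) follows from Theorem~\ref{thm:chain}(a) and Proposition~\ref{prop:qubit}. For (2), Theorem~\ref{thm:chain}(b) and Proposition~\ref{prop:qubit} give $\CL_\Lambda(\Pi^\tau,n)=O(n^{1+103/s})$ for some $\Lambda=O(n)$. Lemma~\ref{lem:sample} then gives sparsifiers of size $O(\eps^{-2}n^{3+103/s}\log n)$.

For (3), write $\Pi=\Pi^\tau$ and let $n$ be large. By Bertrand's postulate there is a prime $p=\Theta(n^{1/s})$ with $kp^s\le n$. Replace each vertex of $F_p$ by a block of $\nu$ qubits. Encode each $\psi_e$ by applying $U$ at every site, and put the unused qubits in the state $\ket0$. This preserves the energy of every term, with $\widehat M$ in place of $M$. Since $p^N=\Theta(n^{c+1})$, we can choose a set $F$ of exactly $n^c$ of these edges. By Theorem~\ref{thm:witness} and \eqref{eq:equiv}, for all large $n$ the encoded vectors satisfy
\begin{equation}\label{eq:isolate}
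\lambda_e:=\bra{\psi_e}\Pi_e\ket{\psi_e}\ge c_1,\qquad\sum_{f\in F\setminus\{e\}}\bra{\psi_e}\Pi_f\ket{\psi_e}\le n^{-4c}\lambda_e.
\end{equation}

Suppose that $n^{-c}\Pi_F\preceq\Pi_{F,w}\preceq n^c\Pi_F$. The upper bound gives $w_f\le n^c\|\Pi_F\|\le n^{2c}$ for all $f$. If $w_e=0$ for some $e$, then \eqref{eq:isolate} gives
\[n^{-c}\lambda_e\le\bra{\psi_e}\Pi_{F,w}\ket{\psi_e}\le n^{-2c}\lambda_e,\]
which is impossible. This proves (b).

For $F'\subseteq F$, the energy of $\psi_e$ is at least $\lambda_e$ if $e\in F'$, and at most $n^{-4c}\lambda_e$ otherwise. An estimate within a factor of $n^c$ distinguishes these two cases. So the $2^{n^c}$ subinstances need distinct encodings, which proves (c).
\end{proof}

\begin{remark}\label{rem:energy}
There are $n^{O(1)}$ legal configurations, and the vectors $y_t$ are bounded. So $\psi_e$ is a combination of $n^{O(1)}$ encoded basis states with bounded coefficients. After normalization, the energy $\lambda_e$ in \eqref{eq:isolate} is still at least $n^{-O(1)}$. The count of nonzero amplitudes in the introduction refers to this encoded basis, not to the computational basis of the qubits.
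\end{remark}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:galois}]
By Lemma~\ref{lem:code}(1), the entries of $\widehat M$ are polynomials in $\tau$ with rational coefficients. If $A$ consists of a maximal linearly independent set of its columns, then
\[\Pi^\tau=A(A^{\mathsf T}A)^{-1}A^{\mathsf T}.\]
So $\Pi^\tau$ has entries in $\Q(\tau)$.

For Theorem~\ref{thm:main}, take $\tau=1/2$. If a root $\theta$ of $z^2-\tau z+1$ were a root of unity, then $\tau=\theta+\theta^{-1}$ would be an algebraic integer, which it is not. Parts (1) and (3) of Theorem~\ref{thm:family} apply.

For Theorem~\ref{thm:galois}, let $\Pi^\pm=\Pi^{1\pm\sqrt2}$. The automorphism $\sqrt2\mapsto-\sqrt2$ exchanges the two matrices $\widehat M$ and preserves linear independence of columns. By the formula above, it exchanges $\Pi^+$ and $\Pi^-$. It therefore exchanges $\Pi_F^+$ and $\Pi_F^-$ for every $F$, so these matrices have the same rank. In particular, the two predicates have the same chain length. Since $1+\sqrt2>2$, parts (1) and (2) of Theorem~\ref{thm:family} apply to $\Pi^+$. Since $|1-\sqrt2|<2$, part (3) applies to $\Pi^-$.
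\end{proof}

\section{Conclusion}

For classical constraints, an exact implication between terms is automatically a quantitative one, because a violated constraint costs a full unit of energy. For Quantum Cut, \cite{BBKP26} obtain quantitative control from the operator inequalities of Alon and Kozma \cite{AK20} and of Chen \cite{Che17}. Our results show that a general theory of Hamiltonian sparsification needs quantitative input of this kind, since the implications between terms do not determine the answer. We end with three questions.

\paragraph{Near-linear non-redundancy.}
Our predicates have non-redundancy $O(n^{1+\delta})$ for a fixed $\delta>0$, and the construction does not reach $\delta=0$. Does $\NRD(M,n)=\widetilde O(n)$ imply sparsifiers of size $n^{O(1)}$, with an exponent independent of $M$?

\paragraph{Small locality.}
What is the least $k$ for which a $k$-qubit predicate has unweighted instances that need polynomially more than $n\cdot\NRD(M,n)$ terms? How quickly can the gap grow with $k$?

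\paragraph{Stoquastic predicates.}
Lemma~\ref{lem:wave} relies on cancellation in a finite difference of high order. Can a separation as large as that of Theorem~\ref{thm:main} hold for a predicate that is a graph Laplacian, as Quantum Cut is?

\end{document}
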